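\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sat}{sat}

\title{Worst-Case Decay Rates of Lur'e Systems Can Jump,\\ and Are Uncomputable for Repeated Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponentially weighted integral quadratic constraints ($\rho$-IQCs) give upper bounds on the worst-case decay rate of a discrete-time Lur'e system. We study that rate itself. For one scalar slope-restricted nonlinearity, the rate jumps at the stability boundary whenever the Zames--Falb margin is attained at a single nondegenerate resonance. This happens on an open set of plants of each order $n\ge2$. Below the margin the rate is at most a fixed $r<1$, and at the margin it equals one. The Zames--Falb test is exact for the stability of these plants, yet the rates certified by causal Zames--Falb $\rho$-IQCs tend to one. For a repeated slope-restricted nonlinearity, the same mechanism shows that no algorithm can distinguish a rate of at most $0.98$ from a rate of one. In contrast, for one time-varying sector-bounded nonlinearity, we give an approximation scheme whose running time is a function of the accuracy times a fixed polynomial in the size of the plant.
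\end{abstract}

\section{Introduction}

A robust stability guarantee is much more useful when it comes with a decay rate. Boczar, Lessard, Packard and Recht~\cite{blpr} showed how to obtain one from the theory of integral quadratic constraints (IQCs)~\cite{mr}. Their $\rho$-IQC bounds are tight in some examples and not in others. This raises the question of how well the true worst-case rate can be estimated, by this method or by any other.

Linear systems suggest an optimistic answer. The spectral radius and the joint spectral radius are continuous and can be computed to any accuracy. In particular, a linear system slows down before it loses stability.

We show that slope-restricted nonlinearities behave differently. Let one scalar nonlinearity have slopes in $[0,\beta]$, and suppose that the Zames--Falb test first fails at $\beta_c$ because of a single nondegenerate resonance (Definition~\ref{def:res}). We prove that
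\[
\|x_k\|\le c\,\min\Bigl\{1,\ \frac{r^k}{\beta_c-\beta}\Bigr\}\,\|x_0\|\qquad(\beta<\beta_c),
\]
where $c$ and $r<1$ do not depend on $\beta$. At $\beta_c$ there is a periodic orbit. The approach of instability is therefore visible in the constant, while the rate stays away from one. The settling time is at most logarithmic in $1/(\beta_c-\beta)$, whereas the time constant certified in~\cite{blpr} is at least linear in this quantity.

We also treat two other classes from the library in~\cite{blpr}. For a repeated slope-restricted nonlinearity, no algorithm approximates the rate to within $0.01$, even from exact rational data. For one time-varying sector-bounded nonlinearity, the rate can be approximated using a time horizon that does not depend on the order of the plant.

\paragraph{A special case.}
The mechanism is easiest to see when the nonlinearity is evaluated twice per step. Let $\phi(0)=0$ and $0\le\phi'\le1$, and for $b_k>0$ consider
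\[
b_{k+1}=\tfrac12b_k+\phi(b_k)-2\phi(\tfrac12b_k)
=b_k-\int_0^{b_k/2}\phi'-\int_{b_k/2}^{b_k}(1-\phi').
\]
To linger near a level $b$, the state needs $\phi'\approx0$ below $b/2$ and $\phi'\approx1$ between $b/2$ and $b$. The first requirement prevents it from lingering again at lower levels, until it reaches the scale of the error in that requirement. Errors grow geometrically, so a stay of length $L$ needs an error that is exponentially small in $L$. It therefore uses up a range of logarithmic scales proportional to $L$. A transient can be arbitrarily long, but it is paid for by a proportional amount of decay.

Our main task is to recover this mechanism for a single nonlinearity and a plant of arbitrary order, starting from a frequency-domain condition.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} presents the jump theorem. Section~\ref{sec:comp} contains the two results on computation. Section~\ref{sec:ex} treats the heavy-ball method, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendix.

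\paragraph{Related work.}
Rate analysis by IQCs was developed in~\cite{lrp,blpr} and extended to noncausal multipliers in~\cite{freeman,mse,zsc}. The worst-case rate over scalar nonlinearities is studied in~\cite{zsc}, where it is shown that it can exceed the worst linear rate. Exact rates over all signals satisfying given IQCs are studied in~\cite{vsl}.

The Zames--Falb stability test is exact if nonlinearities of every dimension are admitted~\cite{ks}, but not for scalar ones~\cite{khar}. Our theorem concerns plants for which the scalar test \emph{is} exact. The phase condition that we use comes from~\cite{zch}, and the periodic orbits that it produces are due to Seiler and Carrasco~\cite{sc}. What is new is the behavior below the margin. The threshold in our heavy-ball example is due to Badithela and Seiler~\cite{bs}. For Polyak's tuning, Pasechnyuk-Vilensky and Tak\'a\v c~\cite{pt} determined the worst-case rate over all dimensions and showed that it passes continuously through one at this threshold.

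For time-varying sector bounds, the rate is a joint spectral radius. It is continuous~\cite{hs}, and for two $n\times n$ matrices it can be approximated to relative accuracy $\epsilon$ in time $n^{O(1/\epsilon)}$~\cite{bn}. Comparing a joint spectral radius with one is nevertheless undecidable in general~\cite{bt}. Undecidability of a stability question thus does not by itself prevent approximation of the rate. Our reduction starts from the undecidability theorem of~\cite{bbkt} and uses the jump to create a gap. The orbits below disappear in a manner reminiscent of border-collision bifurcations~\cite{ny}, and the weighting in Lemma~\ref{lem:rigid} is in the spirit of Combes and Thomas~\cite{ct}.

\section{Notation and preliminaries}\label{sec:prelim}

The unit circle is $\T$, and a matrix is \emph{Schur} if its spectral radius is less than one. We consider
\begin{equation}\label{eq:lure}
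x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\qquad u_k=\phi(y_k),
\end{equation}
with $x_k\in\R^n$ and $G(z)=C(zI-A)^{-1}B$. The signals $u_k,y_k$ are scalar except in Section~\ref{sec:rep} and Appendix~\ref{app:rep}. The class $\cS_\beta$ consists of the functions $\phi:\R\to\R$ with $\phi(0)=0$ whose difference quotients lie in $[0,\beta]$. Other finite slope intervals reduce to this one by a loop transformation.

The \emph{worst-case rate} $\rho_*(\beta)$ is the infimum of the $\rho>0$ for which there is a $c$ such that
\[
\|x_k\|\le c\rho^k\|x_0\|\qquad\text{for all }k\ge0,\ x_0\in\R^n,\ \phi\in\cS_\beta .
\]
Theorems~\ref{thm:jump} and~\ref{thm:rep} remain true if $c$ may depend on $\phi$, since their lower bounds come from a single nonlinearity.

A finite \emph{Zames--Falb multiplier} is a finite sum
\begin{equation}\label{eq:zf}
M(z)=m_0+\sum_{l\in\Z\setminus\{0\}}m_l(1-z^{-l}),\qquad m_l\ge0\text{ for all }l.
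\end{equation}
Call a subset of $\R^2$ \emph{ordered} if $(p-p')(q-q')\ge0$ for any two of its points $(p,q)$ and $(p',q')$. We use the following classical facts~\cite{wb,mr}.

\begin{thm}[Zames--Falb test]\label{thm:zf}
Let $M$ be as in~\eqref{eq:zf}.
\begin{enumerate}[(a)]
\item If $p,q\in\ell_2(\Z)$ and the points $(p_k,q_k)$ together with the origin are ordered, then $\sum_kq_k(Mp)_k\ge0$. If $m_0=0$, the same holds for the sum over one period of a periodic ordered sequence.
\item If $A$ is Schur and $\re[M(1-\beta G)]>0$ on $\T$, then every solution of~\eqref{eq:lure} with $\phi\in\cS_\beta$ is square-summable.
\end{enumerate}
\end{thm}

\section{A frequency-domain condition for a jump}\label{sec:main}

We consider plants for which the test is satisfied with no room to spare, the obstruction being one rational frequency.

\begin{defn}[Resonant margin]\label{def:res}
Let $A$ be Schur, let $\beta_c>0$, and put $H=1-\beta_cG$. We call $\beta_c$ a \emph{resonant margin} if there are a primitive $T$-th root of unity $\omega$, with $T\ge3$, and a multiplier~\eqref{eq:zf} with $m_0=0$ and $M(\omega)\ne0$, such that:
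\begin{enumerate}[i)]
\item $\re(MH)>0$ on $\T\setminus\{1,\omega,\bar\omega\}$;
\item $H(\omega)=-\gamma e^{i\pi/T}$ for some $\gamma>0$;
\item $H(1)>0$, and $H(1)\ne\gamma$ if $T$ is odd.
\end{enumerate}
\end{defn}

The Zames--Falb test then succeeds for every $\beta=t\beta_c$ with $0<t<1$. Indeed,
\[
\re[M(1-\beta G)]=(1-t)\re M+t\re(MH).
\]
This is positive on $\T\setminus\{1\}$, because $\re M\ge0$ and $M(\omega)\ne0$ forces $\re M(\omega)>0$. Since $1-\beta G(1)>0$, adding a small $m_0>0$ makes it positive everywhere.

\begin{thm}[Jump of the rate]\label{thm:jump}
Let $\beta_c$ be a resonant margin. There are constants $c$ and $r<1$ such that, for all $0<\beta<\beta_c$ and all $\phi\in\cS_\beta$, the solutions of~\eqref{eq:lure} satisfy
\begin{equation}\label{eq:main}
\|x_k\|\le c\,\min\Bigl\{1,\ \frac{r^k}{\beta_c-\beta}\Bigr\}\,\|x_0\|\qquad(k\ge0).
\end{equation}
Some $\phi\in\cS_{\beta_c}$ has a nonconstant orbit of period $T$. Consequently,
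\[
\sup_{\beta<\beta_c}\rho_*(\beta)\le r<1=\rho_*(\beta_c).
\]
\end{thm}

\begin{proof}
See Appendix~\ref{app:jump}. At each scale, the multiplier forces a trajectory to spend all but a bounded time near one of finitely many periodic patterns. A stay of length $L$ forces $\phi$ to be linear near the origin, up to an error exponentially small in $L$. This excludes further stays on a corresponding range of scales.
\end{proof}

We compare this with the certificate of~\cite{blpr}. The Zames--Falb $\rho$-IQC there uses $\hat h(z)=\sum_{k\ge0}h_kz^{-k}$ with $h_k\ge0$ and $\sum_k\rho^{-2k}h_k\le1$. It certifies the rate $\rho<1$ if $G$ has no poles in $|z|\ge\rho$ and $\re[(1-\hat h)(1-\beta G)]>0$ on $|z|=\rho$.

\begin{cor}[Conservatism]\label{cor:iqc}
Let $\beta_c$ be a resonant margin and $\beta<\beta_c$. Every rate $\rho$ certified in this way satisfies
\[
1-\rho\le4\,|G(\omega)|\,(\beta_c-\beta).
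\]
Hence the ratio of the certified time constant $1/(1-\rho)$ to the true one $1/(1-\rho_*(\beta))$ grows at least like $1/(\beta_c-\beta)$.
\end{cor}

\begin{proof}
After dividing the multiplier by $1-h_0$, we may assume $h_0=0$. The function $F=(1-\hat h)(1-\beta G)$ has positive real part on $|z|\ge\rho$, and $F(\infty)=1$. Harnack's inequality gives $\re F(\omega)\ge(1-\rho)/(1+\rho)$.

The argument of $\omega^{-k}e^{i\pi/T}$ is an odd multiple of $\pi/T$, so its cosine is at most $\cos(\pi/T)$. By~ii) and $\sum h_k\le1$, we get $\re[(1-\hat h)H](\omega)\le0$. Therefore $\re F(\omega)\le2(\beta_c-\beta)|G(\omega)|$. The last assertion follows from Theorem~\ref{thm:jump}.
\end{proof}

Condition ii) may look exceptional, but it only serves to determine $\beta_c$.

\begin{prop}[Persistence]\label{prop:open}
Suppose that $\beta_c$ is a resonant margin and that the zeros of $t\mapsto\re(MH)(e^{it})$ have order two. Then every triple close to $(A,B,C)$ has a resonant margin. In particular, for each $n\ge2$ there is a nonempty open set of such triples.
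\end{prop}

\begin{proof}
The inequality used in Corollary~\ref{cor:iqc} gives $\re(MH)(\omega)\le0$, so the zeros are exactly $1,\omega,\bar\omega$. Since $G(\omega)$ is not real, the argument of $1-\beta G(\omega)$ has nonzero derivative in $\beta$. After a small change of the plant, we can therefore restore~ii) by a small change of $\beta_c$. This also restores $\re(MH)(\omega)=0$.

The multipliers $1-z^{\mp T}$ vanish at $\omega$, and the angular derivatives of $\re[(1-z^{\mp T})H]$ there are $\mp T\im H(\omega)\ne0$. Adding a small nonnegative multiple of one of them to $M$ makes the derivative of $\re(MH)$ vanish at $\omega$. At $z=1$, the value vanishes because $M(1)=0$, and the derivative vanishes by symmetry. The second derivatives at the three zeros stay positive, so~i) persists. The other conditions are open.

Section~\ref{sec:ex} gives an example of order two. Appending decoupled stable states gives one of any higher order.
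\end{proof}

\section{Computation}\label{sec:comp}

Changing $\beta$ is equivalent to scaling $B$. Theorem~\ref{thm:jump} therefore shows that the rate cannot always be estimated to a prescribed accuracy from approximate plant data. We now suppose that the data are exact rational numbers.

\subsection{Repeated nonlinearities}\label{sec:rep}

Let $u_k$ and $y_k$ be vectors, with the same $\phi\in\cS_1$ applied to each coordinate of $y_k$. Define $\rho_*$ as before.

\begin{thm}[Uncomputability]\label{thm:rep}
No algorithm, given rational $(A,B,C)$ of arbitrary dimensions with the promise that either $\rho_*<0.98$ or $\rho_*=1$, decides which is the case. In particular, no algorithm computes $\rho_*$ to within $0.01$ for a repeated slope-restricted nonlinearity.
\end{thm}

\begin{proof}
A version of the special case in the introduction forces the shape of $\phi$ as long as its state does not decay. Further states use that shape to simulate a saturated linear system, and they trigger decay when the simulation approaches the origin. See Appendix~\ref{app:rep}.
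\end{proof}

\subsection{Sector-bounded nonlinearities}

Both negative results use the fact that the same function acts at all times. Consider instead one scalar sector-bounded nonlinearity that may vary with time. After a loop transformation, $u_k=\kappa_ky_k$ with arbitrary $\kappa_k\in[-1,1]$. Denote the worst-case rate by $\rho_{\rm sec}$.

Let $\varrho$ be the spectral radius of $A$, and let $g_j=CA^{j-1}B$. Let $a_k$ be the maximum of $|y_k|$ when $x_0=0$, $u_0=1$ and $u_j=\kappa_jy_j$ for $j\ge1$. It depends only on $g_1,\dots,g_k$.

\begin{thm}[Order-independent horizon]\label{thm:sec}
For $N\ge2$, let
\[
R_N=\max\Bigl\{\varrho,\ \sup_{j\ge1}|g_j|^{1/j},\ \max_{1\le k<N}a_k^{1/k}\Bigr\}.
\]
Then $R_N\le\rho_{\rm sec}\le N^{2/N}R_N$. For rational data and $0<\epsilon\le1/2$, the rate $\rho_{\rm sec}$ can be computed within a factor $1+\epsilon$ in time $2^{O(\epsilon^{-1}\log\epsilon^{-1})}$ times a fixed polynomial in the input length.
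\end{thm}

\begin{proof}
The pulse response is a sum over chains of times:
\begin{equation}\label{eq:chain}
y_k=\sum_{0=t_0<\dots<t_m=k}\ \prod_{i=1}^m g_{t_i-t_{i-1}}\prod_{i=1}^{m-1}\kappa_{t_i}.
\end{equation}
Thus $y_{k+j}$ is affine in $\kappa_k$. The coefficient of $\kappa_k$ is a product of pulse responses of lengths $k$ and $j$, which involve disjoint sets of gains. Choosing $\kappa_k=\pm1$ suitably gives $a_{k+j}\ge a_ka_j$. Iterating, we find $|g_k|\le a_k\le\rho_{\rm sec}^k$. Also $\varrho\le\rho_{\rm sec}$, so the lower bound holds.

For the upper bound, divide time into blocks of length $N$. Group the chains in~\eqref{eq:chain} by their first and last times in each block, if any. There are $1+N(N+1)/2\le N^2$ choices per block. The sum over one group is a product of gains, of pulse responses shorter than $N$, and of one factor $g_j$ for each jump between blocks. Its modulus is at most $R_N^k$. Hence $a_k\le N^{2(k/N+1)}R_N^k$. Expanding a general solution by the first and last times at which a gain acts, and putting $a_0=1$, gives
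\[
\|x_k\|\le\|A^kx_0\|+\sum_{0\le i\le j<k}\|A^{k-1-j}B\|\,a_{j-i}\,|CA^ix_0| .
\]
This proves the upper bound.

Now take $N=O(\epsilon^{-1}\log\epsilon^{-1})$. Since~\eqref{eq:chain} is affine in each gain, the $a_k$ with $k<N$ are found by enumerating sign patterns. The number $\varrho$ is approximated by polynomial root finding. If $\varrho=0$, then $g_j=0$ for $j>n$. Otherwise $\log(1/\varrho)$ is bounded by a polynomial in the input length, and Schur triangularization gives $\|A^j\|\le\varrho^j(1+2j\|A\|/\varrho)^n$. So $|g_j|^{1/j}\le(1+\epsilon/4)\varrho$ once $j$ exceeds a polynomial in the input length and $1/\epsilon$. The remaining $g_j$ are computed directly.
\end{proof}

\section{Example}\label{sec:ex}

\paragraph{The heavy-ball method.}
Let $g=(\sqrt5-1)/2$, so that $1-g^2=g$, and consider
\begin{equation}\label{eq:hb}
y_{k+1}=y_k-(1-g)^2f'(y_k)+g^2(y_k-y_{k-1}).
\end{equation}
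This is Polyak's tuning for curvatures in $[1,L_c]$, where $L_c=9+4\sqrt5$. Let $f:\R\to\R$ be $1$-strongly convex with an $L$-Lipschitz derivative and minimizer $0$. Writing $f'(y)=y+(L_c-1)\phi(y)$ gives~\eqref{eq:lure} with
\[
G(z)=-\frac{4gz}{(z-g)^2},\qquad\beta=\frac{L-1}{L_c-1}.
\]

Take $\beta_c=1$, $\omega=e^{2\pi i/3}$ and $M=1-z^{-1}$. Then $H=(z+g)^2/(z-g)^2$, and $H(e^{it})$ is a positive multiple of $(1-2i\sin t)^2$. Moreover,
\[
\re\bigl[(1-e^{-it})(1-2i\sin t)^2\bigr]=(1-\cos t)(1+2\cos t)^2 .
\]
Finally, $H(\omega)=-g^2e^{i\pi/3}$ and $H(1)>1>g^2$. So $\beta_c$ is a resonant margin with zeros of order two. By Theorem~\ref{thm:jump}, the iteration~\eqref{eq:hb} converges at one fixed rate $r<1$ on all such functions of one variable, for all $L<L_c$. At $L=L_c$ it has the three-cycle of~\cite{bs}.

\paragraph{Noncausal multipliers.}
In this example the larger multiplier classes of~\cite{freeman,mse,zsc} do not remove the conservatism. For nonlinearities that need not be odd, these tests require $\rho>g$ and $\re[M(z)(1-\beta G(\rho z))]>0$ on $\T$, where the scaled multiplier $M$ has the form~\eqref{eq:zf}, possibly with an infinite sum. Since $|\arg M(\omega)|\le\pi/6$, they fail if $|\arg(1-\beta G(\rho\omega))|\ge2\pi/3$.

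Put $\tau=\log(\rho/g)$ and $J=-\frac12\cosh\tau+\frac{i\sqrt3}2\sinh\tau$. Then $1-\beta G(\rho\omega)=(J+2\beta-1)/(J-1)$, and the failure condition becomes
\[
\sinh^2\tau+\beta\sinh\tau+(1-\beta)\cosh\tau+\tfrac54-2\beta\le0 .
\]
The left side vanishes at $\beta=\rho=1$, where $\sinh\tau=\frac12$, and its $\tau$-derivative is at least $\beta$. Thus every certified rate again satisfies $1-\rho=O(1-\beta)$.

\section{Conclusion}\label{sec:concl}

At a resonant margin, a scalar Lur'e system loses stability without its worst-case rate approaching one. A multiplier class can therefore be exact for stability and arbitrarily conservative for time constants. With repeated nonlinearities, the same effect rules out any general algorithm for approximating the rate.

Our proof does not give a useful numerical value of $r$, and it does not cover margins attained at several frequencies. We also leave open whether the rate for a single slope-restricted nonlinearity can be approximated from exact rational data.

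\appendix
\section{Proof of Theorem~\ref{thm:jump}}\label{app:jump}

A \emph{trajectory} will mean a solution of~\eqref{eq:lure} with $\phi\in\cS_\beta$ and $0<\beta<\beta_c$. Constants, including those implied by $O(\cdot)$, do not depend on $\beta$, $\phi$ or the trajectory. Put
\[
v_k=(p_k,q_k)=(\beta_cy_k-u_k,\ u_k).
\]
The points $v_k$ together with the origin are ordered. Let $\chi(z)=\det(zI-A)$, and let $\mathsf z$ be the forward shift. Then
\begin{equation}\label{eq:rec}
\chi(\mathsf z)\,p+(\chi H)(\mathsf z)\,q=0 .
\end{equation}
A \emph{solution} will mean any sequence satisfying~\eqref{eq:rec}.

Fix a multiple $W$ of $T$ with $W\ge\max\{n,2T\}$, and define the \emph{window} $w_k=(v_k,\dots,v_{k+W-1})$. Both polynomials in~\eqref{eq:rec} are monic of degree $n$, and $|p_k|+|q_k|=|p_k+q_k|$. Hence $\|w_{k+1}\|=O(\|w_k\|)$. Also $\|w_0\|=O(\|x_0\|)$, and $v\in\ell_2$ by Theorem~\ref{thm:zf}.

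\subsection{Staircase orbits}

Consider a bounded two-sided solution for which $q$ is a linear combination of $1,\omega^k,\bar\omega^k$. Define $j=j(k)$ modulo $T$ by $\omega^k=e^{2\pi ij/T}$. Since $\chi$ has no zeros on $\T$, condition ii) gives
\begin{equation}\label{eq:wave}
q_k=\bar q+\lambda\cos\Bigl(\psi+\frac{2j\pi}T\Bigr),\qquad
p_k=-H(1)\bar q+\lambda\gamma\cos\Bigl(\psi+\frac{(2j+1)\pi}T\Bigr),
\end{equation}
with real $\bar q,\psi$ and $\lambda\ge0$. If $\lambda=0$ and the point is ordered with the origin, then $v=0$.

\begin{lem}\label{lem:stair}
Let $\lambda>0$. The points~\eqref{eq:wave} are ordered if and only if $\psi\in\frac\pi T\Z$. They are then the $T$ distinct vertices of an ordered polygonal path whose edges are alternately horizontal and vertical. For exactly one $\bar q$ they are also ordered with the origin, and the origin then lies in the interior of an edge.
\end{lem}

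\begin{proof}
For two indices $j,j'$, the product of the coordinate differences is
\[
4\lambda^2\gamma\,\sin^2\frac{(j-j')\pi}T\,\sin\Bigl(\psi+\frac{(j+j')\pi}T\Bigr)\sin\Bigl(\psi+\frac{(j+j'+1)\pi}T\Bigr).
\]
With $j-j'\in\{1,2\}$, the squared factor is nonzero and $j+j'$ takes every integer value. So all the products are nonnegative exactly when $\psi\in\frac\pi T\Z$.

Put $c_m=\cos(m\pi/T)$. For $\lambda=1$ and $\bar q=0$, the points can be listed by $m=0,\dots,T-1$ as $(\gamma c_{m+1},c_m)$ for one parity of $m$ and $(\gamma c_m,c_{m+1})$ for the other. This gives the path.

If the origin is ordered with the vertices, it lies on the path. Otherwise it would precede or follow all of them, and the means of $p$ and $q$ would have the same strict sign, contrary to $H(1)>0$. The function $p+H(1)q$ is strictly monotone along the path, does not depend on $\bar q$, and has mean zero over the vertices. It therefore vanishes at exactly one point of the path, and exactly one $\bar q$ moves that point to the origin.

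If that point were a vertex, then $c_m$ and $c_{m+1}$ would have strictly opposite signs. This forces $T$ to be odd and $c_m=-c_{m+1}$, and then $\gamma=H(1)$, contrary to~iii).
\end{proof}

In the coordinates $y=(p+q)/\beta_c$, $u=q$, such a path through the origin is part of the graph of some $\phi\in\cS_{\beta_c}$. The state $x_k=\sum_{j\ge1}A^{j-1}Bu_{k-j}$ then gives the periodic orbit in the theorem, as in~\cite{sc}.

Normalize these periodic sequences so that their windows have norm one, and call them \emph{staircases}. There are finitely many, and the set is closed under shifts. We identify a staircase $\Lambda$ with its first window. Let $\mathcal C$ be the set of nonnegative multiples of staircases.

On each edge, call the constant coordinate \emph{transverse} and the other one \emph{longitudinal}. The edge through the origin is the \emph{central edge}, and it lies on an axis. Since $T\ge3$, the path continues beyond one of its endpoints. Up to exchanging the coordinates and changing both signs, that endpoint and the next vertex are
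\begin{equation}\label{eq:corner}
(a,0)\quad\text{and}\quad(a,a'),\qquad a,a'>0.
\end{equation}

\subsection{Dissipation}

The function $\re(MH)$ is real analytic on $\T$. By~i), it is bounded below by a positive multiple of $|Q|^2$, where $Q(z)=[(z-1)(z-\omega)(z-\bar\omega)]^\nu$ and $\nu$ is large enough. Put $d=Q(\mathsf z)q$.

\begin{lem}\label{lem:energy}
Every trajectory satisfies $\sum_{j\ge k}d_j^2=O(\|w_k\|^2)$.
\end{lem}

\begin{proof}
We may take $k=0$. Extend $p$ and $q$ by zero to negative times, and let $\tilde d$ be $Q(\mathsf z)$ applied to the extended $q$. Then $p=-Hq+f$, where $f_j=\beta_cCA^jx_0$ for $j\ge0$ and $f_j=0$ otherwise. The first $n$ values of $f$ are linear in $w_0$, and the rest follow from $\chi(\mathsf z)f=0$. Hence $|(Mf)_j|=O(\vartheta^j\|w_0\|)$ for $j\ge0$ and a fixed $\vartheta<1$.

All zeros of $Q$ lie on $\T$, so solving $Q(\mathsf z)q=\tilde d$ forward gives $|q_j|=O((1+j)^\nu\|\tilde d\|_2)$. By Parseval's identity and Theorem~\ref{thm:zf}(a),
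\[
\|\tilde d\|_2^2=O(\langle q,MHq\rangle),\qquad
\langle q,MHq\rangle\le\langle q,Mf\rangle=O(\|\tilde d\|_2\|w_0\|).
\]
Thus $\|\tilde d\|_2=O(\|w_0\|)$, and $\tilde d_j=d_j$ for $j\ge0$.
\end{proof}

\begin{lem}\label{lem:compact}
For every $\eta>0$ there is an integer $N$ with the following property. If $k\ge N$, and a trajectory satisfies $\|w_j\|\le s$ for $|j-k|\le N$ and $\sum_{|j-k|\le N}d_j^2\le s^2/N$, then $\operatorname{dist}(w_k,\mathcal C)\le\eta s$.
\end{lem}

\begin{proof}
Otherwise take counterexamples with $N\to\infty$, scale them to $s=1$, and move $k$ to time zero. A subsequence converges pointwise to a bounded two-sided solution. This solution is ordered with the origin and has $Q(\mathsf z)q=0$. By boundedness it has the form~\eqref{eq:wave}. Its window lies in $\mathcal C$ by Lemma~\ref{lem:stair}, a contradiction.
\end{proof}

\subsection{Incompatible scales}

Call a time $k$ \emph{$\eta$-good} if $\lambda=\|w_k\|>0$ and $\|w_k-\lambda\Lambda\|\le\eta\lambda$ for some staircase $\Lambda$. We call $\lambda$ its \emph{amplitude}. A nonzero window with $\operatorname{dist}(w_k,\mathcal C)\le\eta\|w_k\|/2$ is $\eta$-good.

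The points $v_k,\dots,v_{k+T-1}$ of a good window correspond to the vertices of $\Lambda$. The \emph{gap} across an edge is the transverse coordinate of the point at its upper end minus that of the point at its lower end. For small $\eta$ the longitudinal difference is positive, so the gaps are nonnegative.

\begin{lem}\label{lem:excl}
There are $\eta_0>0$ and $K_1\ge1$ such that the following holds for $\eta\le\eta_0$. Let $i,j$ be $\eta$-good times of one trajectory, with amplitudes $\lambda,\lambda'$.
\begin{enumerate}[(a)]
\item If $\lambda'\le\lambda/K_1$, then the gap across the central edge at time $i$ is at least $\lambda'/K_1$.
\item If the two staircases are shifts of each other, then $\lambda/\lambda'\notin[1+K_1\eta,\,2]$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Suppose that the central edge at time $i$ lies on the $p$-axis; the other case is symmetric. Its endpoints correspond to points $(p^\pm,q^\pm)$ with $\pm p^\pm\ge\theta\lambda$, for a fixed $\theta>0$. By~\eqref{eq:corner}, after decreasing $\theta$, the window $w_j$ contains a point with $|p|\le\lambda'$ and $|q|\ge\theta\lambda'$. If $K_1>1/\theta$, this point and the origin both have $p$-coordinate strictly between $p^-$ and $p^+$. Their $q$-coordinates therefore lie in $[q^-,q^+]$. So $q^+-q^-\ge\theta\lambda'$.

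(b) In the notation of~\eqref{eq:corner}, $w_i$ contains a point within $\eta\lambda$ of $\lambda(a,0)$, and $w_j$ contains a point within $\eta\lambda'$ of $\lambda'(a,a')$. Suppose that $\lambda/\lambda'\in[1+K_1\eta,2]$, with $K_1$ large and $\eta$ small. Then the first point has strictly larger $p$ and strictly smaller $q$ than the second. This is impossible in an ordered set.
\end{proof}

\begin{lem}\label{lem:bounded}
There is a $K_2$ such that $\|w_j\|\le K_2\|w_k\|$ for every trajectory and all $j\ge k$.
\end{lem}

\begin{proof}
Take $k=0$, and let $s=\max_j\|w_j\|$ be attained at $j_*$. Fix a small $\eta$, with $N$ from Lemma~\ref{lem:compact}. Suppose that $s/\|w_0\|$ is very large. Then $j_*\ge N$, since the growth per step is bounded. Lemmas~\ref{lem:energy} and~\ref{lem:compact} give $\operatorname{dist}(w_j,\mathcal C)\le\eta s$ for all $j\ge N$.

For such $j$, comparing both $v_j$ and $v_{j+W}$ with $v_{j+T}$ shows that $\|v_{j+W}-v_j\|\le4\eta s$. So $\|w_j\|$ changes by at most $4\eta s$ per step, and it tends to zero. Put $\theta=1/(2K_1)$. If $4\eta\le\theta$, some time after $j_*$ has amplitude in $[\theta s,2\theta s]$, and that time is $(2\eta/\theta)$-good. The time $j_*$ is $2\eta$-good, and its gaps are at most $4\eta s$. For small $\eta$, Lemma~\ref{lem:excl}(a) applies and gives $\theta s/K_1\le4\eta s$, which is false.
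\end{proof}

\subsection{Long stays force small gaps}

Fix $\eta$ small enough for the next paragraph, and call $\eta$-good times \emph{good}. A \emph{stay} is an interval of good times. Its amplitude $\lambda$ is that of its first time.

Consecutive windows overlap in at least a full period. Within a stay, consecutive amplitudes therefore have ratio $1+O(\eta)$, and each staircase is the shift of the preceding one. By Lemma~\ref{lem:excl}(b), the amplitude cannot drift from $\lambda$ by a factor $1+K_1\eta$. Hence $v_k=\lambda(\Lambda_k+O(\eta))$ in all windows of the stay, for one periodic sequence $\Lambda$. In particular, for each edge, \emph{every} visit to its upper end has a larger longitudinal coordinate than \emph{every} visit to its lower end.

\begin{lem}\label{lem:rigid}
There is an $\varepsilon>0$ such that each stay of length $L$ and amplitude $\lambda$ contains a time at which all gaps are $O(\lambda e^{-\varepsilon L})$.
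\end{lem}

\begin{proof}
Starting at the first time of the stay, divide the trajectory into blocks $X_0,X_1,\ldots\in\R^{2T}$ of $T$ points each. The blocks with $i\le I=\lfloor(L-1)/T\rfloor$ begin in the stay. Equation~\eqref{eq:rec} reads $R(\zeta)X=0$, where $R$ is a polynomial matrix and $\zeta$ shifts blocks. The kernel of $R(1)$ consists of the $T$-periodic solutions.

Since the trajectory is ordered, each edge $e$ has a threshold $\tau_e$ that separates the transverse coordinates of the upper visits from those of the lower visits. For each block and edge, record the two slacks
\[
(\text{upper transverse coordinate})-\tau_e,\qquad \tau_e-(\text{lower transverse coordinate}).
\]
Their sum is the gap. Collect them as $\sigma_i=SX_i-\tau$, where $S$ depends only on $\Lambda$ and $\tau$ has the entries $\pm\tau_e$. For $0\le i\le I$ we have $\sigma_i\ge0$ and $\|\sigma_i\|=O(\lambda)$.

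\emph{Step 1: a periodic solution $X$ with nonnegative gaps is a multiple of $\Lambda$ plus a constant solution.} For small $t>0$, the periodic solution $\Lambda+tX$ is ordered. By Theorem~\ref{thm:zf}(a), its sum $\sum q_k(Mp)_k$ over a period is nonnegative. Since $p=-Hq$, condition~i) confines the spectrum of $q$ to $\{1,\omega,\bar\omega\}$. So $\Lambda+tX$ has the form~\eqref{eq:wave}. By Lemma~\ref{lem:stair} its phase lies in a discrete set, so for small $t$ it equals that of $\Lambda$. This proves the claim. In particular, all gaps of $X$ vanish.

\emph{Step 2: if $R(1)X=0$ and $SX=0$, then $X=0$.} By Step 1, $X=t\Lambda+(-H(1)\bar q,\bar q)$ for some $t,\bar q$. The transverse coordinate of $\Lambda$ is zero on the central edge, so $\bar q=0$. It is nonzero on the edge~\eqref{eq:corner}, so $t=0$.

\emph{Step 3: an identity among the slacks.} By Step 1, the gap vectors of periodic solutions form a subspace that meets the nonnegative orthant only at zero. By Stiemke's theorem of the alternative, some strictly positive vector is orthogonal to this subspace. Repeat each of its entries for the two slacks of the edge. This gives a vector $\pi_*>0$ and a vector $\mu$ with
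\[
\pi_*^{\mathsf T}S=\mu^{\mathsf T}R(1),\qquad \pi_*^{\mathsf T}\tau=0 .
\]
Let $P(\zeta)=\left[\begin{smallmatrix}R(\zeta)\\ S\end{smallmatrix}\right]$. By Step 2, $P(1)$ has a left inverse $U$. The polynomial row vector
\[
\begin{bmatrix}-\mu^{\mathsf T}&\pi_*^{\mathsf T}\end{bmatrix}
\Bigl(\det(UP(\zeta))\,\mathrm{Id}-P(\zeta)\operatorname{adj}(UP(\zeta))\,U\Bigr)
\]
annihilates $P(\zeta)$ and equals $[-\mu^{\mathsf T}\ \ \pi_*^{\mathsf T}]$ at $\zeta=1$. Write its second block as $\sum_{m=0}^{D}\pi_m^{\mathsf T}\zeta^m$. Using $R(\zeta)X=0$ and $\pi_*^{\mathsf T}\tau=0$, we obtain
\begin{equation}\label{eq:slack}
\sum_{m=0}^{D}\pi_m^{\mathsf T}\sigma_{i+m}=0\quad(i\ge0),\qquad\sum_{m=0}^{D}\pi_m=\pi_*>0 .
\end{equation}

\emph{Step 4: weighting.} We may assume $I>2D$, since otherwise $L$ is bounded. Let $\alpha_i=e^{\varepsilon'\min\{i,I-i\}}$. Multiply~\eqref{eq:slack} by $\alpha_i$ and sum over $0\le i\le I-D$. For $D\le j\le I-D$, the coefficient of $\sigma_j$ is
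\[
\sum_m\alpha_{j-m}\pi_m=\alpha_j\bigl(\pi_*+O(\varepsilon')\bigr)\ge\tfrac12\alpha_j\pi_*,
\]
provided the constant $\varepsilon'>0$ is small. At most $2D$ other indices $j$ occur, and their weights are bounded. Hence $\sum_{j=D}^{I-D}\alpha_j\pi_*^{\mathsf T}\sigma_j=O(\lambda)$. The term $j=\lfloor I/2\rfloor$ gives the claim with $\varepsilon=\varepsilon'/(2T)$. The constants are uniform because there are finitely many staircases.
\end{proof}

\subsection{Counting scales}

Put $\delta=1-\beta/\beta_c$. Any two points of a trajectory satisfy $|p-p'|\ge\delta|q-q'|$. Each staircase has an edge on which $p$ is constant. During a stay of amplitude $\lambda$, the gap across that edge is at least a fixed multiple of $\delta\lambda$. By Lemma~\ref{lem:rigid}, every stay therefore satisfies
\begin{equation}\label{eq:maxstay}
\varepsilon L\le\log(1/\delta)+O(1).
\end{equation}

Let $s_j=\max_{i\ge j}\|w_i\|$. This sequence is nonincreasing, and $\|w_j\|\le s_j\le K_2\|w_j\|$ by Lemma~\ref{lem:bounded}. Fix $k$ with $s_k>0$, and put
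\[
E=1+\log(s_0/s_k)+\log(1/\delta).
\]
Divide $\{0,\dots,k\}$ into \emph{levels} $\{j:s/2<s_j\le s\}$, where $s=2^{-m}s_0$. These are intervals, and there are $O(E)$ of them.

Each level contains $O(1)$ times that are not good. To see this, take $N$ from Lemma~\ref{lem:compact} for the tolerance $\eta/(4K_2)$. A time $j$ at least $N$ steps into the level is good unless $\sum_{|i-j|\le N}d_i^2>s^2/N$. By Lemma~\ref{lem:energy}, this happens $O(1)$ times.

Partition the good times of each level into maximal stays. There are $O(1)$ stays per level, with amplitudes in $(s/(2K_2),s]$. To a stay of length $L$ and amplitude $\lambda$, attach the possibly empty interval
\[
\mathcal J=(\log\lambda-\varepsilon L+K_3,\ \log\lambda-K_3).
\]
If the constant $K_3$ is large, Lemmas~\ref{lem:excl}(a) and~\ref{lem:rigid} show that $\mathcal J$ does not contain the logarithm of the amplitude of any stay.

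Suppose that the intervals of two stays meet, with amplitudes $\lambda'\le\lambda$. Then $\log\lambda'$ exceeds a point of the interval $\mathcal J$ of the larger stay and does not lie in $\mathcal J$. So $\log\lambda'\ge\log\lambda-K_3$. The stays whose intervals contain a given point thus belong to $O(1)$ levels, and each point is covered $O(1)$ times.

By~\eqref{eq:maxstay}, all the intervals lie in one interval of length $O(E)$. Summing over the stays,
\[
\sum\varepsilon L\le\sum\bigl(|\mathcal J|+2K_3\bigr)=O(E).
\]
Adding the times that are not good gives $k\le K_4E$ for a constant $K_4$. Equivalently,
\[
s_k\le e\,\delta^{-1}e^{-k/K_4}s_0 .
\]
Now $|u_k|\le s_k\le s_0=O(\|x_0\|)$, and $A$ is Schur. So~\eqref{eq:main} holds for any $r<1$ larger than both $e^{-1/K_4}$ and the spectral radius of $A$.

Finally, the periodic orbit gives $\rho_*(\beta_c)\ge1$. For $\phi\in\cS_{\beta_c}$, apply~\eqref{eq:main} to $t\phi$ and let $t\uparrow1$ with $k$ fixed. This gives $\|x_k\|\le c\|x_0\|$, so $\rho_*(\beta_c)=1$.\qed

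\section{Proof of Theorem~\ref{thm:rep}}\label{app:rep}

Let $\sat$ clip each coordinate to $[-1,1]$. It is undecidable whether $\xi_{k+1}=\sat(V\xi_k)$ is globally asymptotically stable, for a given rational $d\times d$ matrix $V$~\cite{bbkt}. We may assume that $V$ is Schur, since this is necessary for stability and is decidable. Find $k_0\ge1$ with $\|V^{k_0}\|_\infty<1$, and put $\eta=1/\max_{0\le k<k_0}\|V^k\|_\infty\le1$. An orbit that enters $\|\xi\|_1<\eta$ is never clipped again and converges to zero. So stability fails if and only if some orbit in $[-1,1]^d$ satisfies
\begin{equation}\label{eq:immortal}
\|\xi_k\|_1\ge\eta\qquad\text{for all }k.
\end{equation}

\paragraph{The system.}
Choose a rational $\mu\in(0,\frac14]$ with $\mu(\|V\|_\infty+1)\le\frac12$ and $\mu d\le\frac12$. Put $\Theta(b)=\frac b2-\phi(b)+2\phi(\frac b2)$. On states $(b,x,e)\in\R\times\R^d\times\R$, define
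\begin{align*}
b^+&=b-\tfrac12\Theta(b)-\bigl[\phi(\tfrac b2-e+\mu\eta b)-\phi(\tfrac b2-e)\bigr],\\
(x^+)^{(i)}&=\phi\bigl(\tfrac b2+(Vx)^{(i)}+\mu b\bigr)-\phi\bigl(\tfrac b2+(Vx)^{(i)}-\mu b\bigr)-\mu b,\\
e^+&=\sum_{i=1}^d\bigl[\phi(\tfrac b2+x^{(i)})+\phi(\tfrac b2-x^{(i)})\bigr].
\end{align*}
This has the form~\eqref{eq:lure}, with rational data and a repeated $\phi\in\cS_1$.

If $b_0=0$, the state vanishes after two steps. Negating the state and replacing $\phi(y)$ by $-\phi(-y)$ preserves the equations, so assume $b_0>0$. For $b>0$,
\begin{equation}\label{eq:defect}
\Theta(b)=\int_0^{b/2}\phi'+\int_{b/2}^b(1-\phi')\in[0,b].
\end{equation}
The bracket in the first equation lies in $[0,b/4]$. Hence
\[
b/4\le b^+\le b-\tfrac12\Theta(b),\qquad\|x^+\|_\infty\le\mu b .
\]
For $k\ge2$ the whole state is thus bounded by a fixed multiple of $b_k$. In particular, $\rho_*\le1$.

If $\Theta(b)=0$, then $\phi(y)=\max\{y-b/2,0\}$ on $[0,b]$. Suppose also that $x=\mu b\xi$ with $\|\xi\|_\infty\le1$. Then the arguments of $\phi$ in the last two equations lie in $[0,b]$, and
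\begin{equation}\label{eq:sim}
x^+=\mu b\sat(V\xi),\qquad e^+=\mu b\|\xi\|_1\in[0,b/2].
\end{equation}
If moreover $e\in[0,b/2]$, then $b^+=b-\max\{\mu\eta b-e,0\}$.

\paragraph{The unstable case.}
Given an orbit with~\eqref{eq:immortal}, take $\phi(y)=\max\{y-\frac12,0\}$ and the initial state $(1,\mu\xi_0,\mu\eta)$. Then $b_k=1$ for all $k$, so $\rho_*=1$.

\paragraph{The stable case.}
We first show that there is a $T_0$ with $b_{k+T_0}\le b_k/2$ for all $\phi$ and all trajectories. Otherwise there are trajectories with $b_0=1$ that keep $b_k>1/2$ for arbitrarily long times. Their states are uniformly bounded from time two on, and $\cS_1$ is compact under locally uniform convergence. A limit is a bounded trajectory with $b_k\downarrow b_\infty\ge1/2$. The trajectory starting at one of its limit points has $b$ constant. Along it $\Theta(b)=0$, and~\eqref{eq:sim} produces an orbit with~\eqref{eq:immortal}. This contradicts stability.

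It remains to show that the rate bound does not depend on $T_0$. Put $\Delta_j=b_j-b_{j+1}\ge\Theta(b_j)/2$. For $i<j$, consider the interval $[b_j/2,\min\{b_j,b_i/2\}]$. By~\eqref{eq:defect}, the integral of $\phi'$ over it is at most $\Theta(b_i)$, and that of $1-\phi'$ is at most $\Theta(b_j)$. Therefore
\begin{equation}\label{eq:pair}
\Delta_i+\Delta_j\ge\tfrac14\min\{b_j,\ b_i-b_j\}.
\end{equation}

For any $t>0$, at most $32$ indices have $\Delta_j\in(t,2t]$. Indeed, at most $16$ of them have $b_j\le16t$. Among the others, \eqref{eq:pair} shows that $b$ falls by at most $16t$ between the first and the last, so there are at most $16$ of those too.

Fix $k$. If $i<j<k$ and $\Delta_i,\Delta_j\le b_k/16$, then~\eqref{eq:pair} gives $b_i-b_j\le b_k/2$. So $b_j>b_i/2$ and $j-i<T_0$. Thus there are at most $T_0$ such indices. All other $j<k$ have $\Delta_j\in(b_k/16,b_0]$, which is covered by at most $\log_2(b_0/b_k)+5$ dyadic ranges. We conclude that
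\[
k\le T_0+32\bigl(\log_2(b_0/b_k)+5\bigr).
\]
Hence $\rho_*\le2^{-1/32}<0.98$. An algorithm separating the two cases would decide the stability of the saturated system.\qed

\end{document}
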